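\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\def\R{{\mathbb R}}
\def\H{{\mathcal H}}
\def\W{{\mathcal W}}
\def\F{{\mathcal F}}

\title{A Short Convergence Proof for Byzantine Fault Tolerant Distributed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gupta and Vaidya that gradient descent with \emph{norm filtering} finds the common minimizer of the honest agents' costs despite Byzantine faults and bounded delays. The proof compares the reported gradients with the true gradients at the \emph{next} estimate instead of the current one. Discretization, delay and noise then form a single error term, and the distance to the solution obeys one linear recursion, valid for every step-size. Both of the original bounds on the fraction of faulty agents are recovered, under weaker conditions on the step-sizes, and no outside result is used. The same recursion proves the theorem on \emph{norm-cap filtering}, which the original paper states without proof, and corrects the original error bound for noisy gradients.
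\end{abstract}

\section{Introduction}

This paper revisits the convergence analysis of Gupta and Vaidya~\cite{GV19} for distributed linear regression with Byzantine faults. A server wants to learn a vector $w^* \in \R^d$ from $n$ agents. An honest agent $i$ holds data satisfying $Y_i = X_i w^*$ and reports gradients of its squared error, possibly late. Up to $f$ unidentified agents report whatever they like. In each iteration the server discards the $f$ longest reports and takes a projected gradient step with the sum of the others.

The main theorem of~\cite{GV19} says that this procedure converges to $w^*$ when $f/n$ is below an explicit threshold, for a class of convex costs that includes regression. It appears there in three forms. Theorems~1 and~2 give two thresholds for synchronous systems, and Theorem~4 allows bounded delays. We prove all three at once.

\section{Summary of Contributions}

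We show that the error $r_t = \norm{w^t - w^*}$ of the server's estimate satisfies
\begin{align}
(1 + a\eta_t)\, r_{t+1} \leq r_t + (n-f)\,\eta_t\, \epsilon_t . \label{eqn:rec}
\end{align}
Here $\eta_t$ is the step-size, $a$ is a constant that is positive exactly when $f/n$ is below the threshold, and $\epsilon_t$ is the largest distance between an honest agent's report at time $t$ and its gradient at $w^{t+1}$. The theorem follows because $\epsilon_t \to 0$. The complete proof is in Appendices~\ref{app:claim} and~\ref{app:main}. The step-sizes need be neither square-summable nor monotone.

There are two by-products, on which the main proof does not depend. We prove the norm-cap theorem~\cite[Theorem~5]{GV19}, also under delays. We also show that the error bound in~\cite[Theorem~6]{GV19} is too small, and give the sharp one.

\section{Related Work}

The relevant work falls into three groups:
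\begin{enumerate}
\item The original analysis.
\item Later analyses of gradient filters.
\item Implicit steps and gradient errors.
\end{enumerate}

\subsection{The original analysis}

The proof of~\cite[Theorem~4]{GV19} has five parts. It (i) expands $r_{t+1}^2$, (ii) bounds the inner product of $w^t - w^*$ with the filtered sum, (iii) separates two families of delay terms and shows in a lemma that they are summable, (iv) applies a criterion of Bottou~\cite{Bottou} to show that $r_t^2$ has a limit, and (v) shows by contradiction that the limit is zero. Noise is treated by a separate argument with a truncated quartic potential.

We keep the counting argument behind (ii) and the elementary bound on the length of a step, both of which are due to Gupta and Vaidya. Applying (ii) at $w^{t+1}$ gives~\eqref{eqn:rec} directly. There is then no second-order term, no series of delay terms, no convergence criterion and no auxiliary potential.

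One special case already has a short treatment. For exact, current gradients and a constant step-size,~\cite[Theorem~3]{GV19} follows from expanding the square once, and that calculation can also be run with diminishing step-sizes. It needs the filtered sum to be bounded by a multiple of $r_t$, which can fail when reports are outdated or noisy. We do not claim to shorten that calculation. Our claim concerns the theorem in full, delays included.

\subsection{Later analyses of gradient filters}

The role of redundancy was developed in~\cite{GV20a,GV20b,LGV21a}, and norm filtering became known as \emph{comparative gradient elimination}. The later convergence theorems for this filter with diminishing step-sizes that we know of retain square-summability; see~\cite[Theorem~6]{LGV21b} and~\cite[Assumption~4]{GV21}. The fault-free result for outdated gradients in~\cite[Theorem~4]{LGV21b} also assumes monotone step-sizes, and the peer-to-peer analysis of~\cite{GV21} again uses a summability lemma. These papers treat other models, which we do not cover. Norm-cap filtering reappears as \emph{comparative gradient clipping} in~\cite[Section~4]{GV20a}. To our recollection a threshold of the form~\eqref{eqn:cond3} occurs in that line of work, and we claim no priority for it.

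Another approach regards the filtered vector as an inexact gradient at the current estimate~\cite{CSX,Yin,GDH}. It relies on a convergence estimate for the underlying gradient method, which comes with a restriction on the step-size. Inequality~\eqref{eqn:rec} needs neither.

\subsection{Implicit steps and gradient errors}

The factor $1/(1+a\eta_t)$ is the contraction factor of the proximal point method for a strongly monotone operator, as in Rockafellar~\cite{Rock}. Reading an explicit method as an inexact proximal point method is a known device~\cite{Nem,MOP}. So is treating delays as gradient errors~\cite{BT,Bert}, and scalar recursions such as~\eqref{eqn:rec} are classical~\cite{Polyak}. What we add is the observation that this reading suits the norm filter. The filter is discontinuous and partly controlled by an adversary, but the estimate for its output holds at any point where the honest reports are approximately correct.

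\section*{Paper Organization}

Sections~\ref{sec:not} and~\ref{sec:pf} fix the notation and assumptions. Sections~\ref{sec:algo} and~\ref{sec:conv} treat norm filtering, and Sections~\ref{sec:algo2} and~\ref{sec:conv2} treat norm-cap filtering. Section~\ref{sec:num} gives an extremal example and Section~\ref{sec:end} concludes. Noise is handled in Appendix~\ref{app:noise}, and the proofs are collected in Appendix~\ref{app:proofs}.

\section{Notations}
\label{sec:not}

We write $\iprod{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $[w]_{\W}$ for the point of a compact convex set $\W$ nearest to $w$. For $m>0$, a differentiable function $C$ is called \emph{$m$-strongly convex} if
\[\iprod{w-w'}{\nabla C(w) - \nabla C(w')} \geq m \norm{w-w'}^2, \quad \forall w, w' \in \R^d .\]

\section{Optimization Framework}
\label{sec:pf}

Let $\H$ be the set of honest agents, so that $|\H| \geq n-f$. Each $i \in \H$ has a differentiable convex cost $C_i : \R^d \to \R$. For $S \subseteq \H$, let $C_S$ be the average of the costs in $S$. At time $t = 0,1,\ldots$ the server holds an estimate $w^t$ and a report $g_i^t$ from each agent. The assumptions are those of~\cite{GV19}, with the same labels.

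\begin{itemize}
\item[\textbf{(A1)}] \textbf{Strong convexity.} The minimizer $w^*$ of $C_{\H}$ lies in a given compact convex set $\W$, and $C_S$ is $\lambda$-strongly convex whenever $S \subseteq \H$ and $|S| \geq n-f$.
\item[\textbf{(A2)}] \textbf{Common minimizer and smoothness.} Each honest cost attains its minimum over $\R^d$ at $w^*$ and has a $\mu$-Lipschitz gradient.
\item[\textbf{(A3)}] \textbf{Honest majority.} $f < n/2$.
\item[\textbf{(A4)}] \textbf{Full synchronism.} $g_i^t = \nabla C_i(w^t)$ for $i \in \H$.
\item[\textbf{(A5)}] \textbf{Uniform redundancy.} $C_S$ is $\gamma$-strongly convex whenever $S \subseteq \H$ and $|S| = n-2f$.
\item[\textbf{(A6)}] \textbf{Partial asynchronism.} There is an integer $t_o$ such that $g_i^t = \nabla C_i(w^{t-s_i(t)})$ for $i \in \H$, with $0 \leq s_i(t) \leq t_o$. The report is taken to be $0$ if $t - s_i(t) < 0$.
\end{itemize}
We allow $t_o = 0$, so \textbf{(A4)} is a special case of \textbf{(A6)}.

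\subsection{Least Squared-Error Distributed Linear Regression}

For $C_i(w) = \frac12\norm{Y_i - X_i w}^2$ with $Y_i = X_i w^*$, the gradient is $X_i^T X_i (w - w^*)$. Thus \textbf{(A2)} holds, with $\mu$ the largest eigenvalue of any honest $X_i^T X_i$. The constants $\lambda$ and $\gamma$ are lower bounds on the eigenvalues of $|S|^{-1}\sum_{i \in S} X_i^T X_i$ for the sets $S$ in \textbf{(A1)} and \textbf{(A5)}, respectively.

\section{Algorithm-I: Gradient Descent with Norm Filtering}
\label{sec:algo}

The first algorithm of~\cite{GV19} starts from any $w^0 \in \W$ and repeats two steps, with step-sizes $\eta_t > 0$.
\begin{enumerate}
\item[S1:] Let $\F_t$ consist of the $n-f$ agents with the shortest reports. Ties may be resolved in any way.
\item[S2:] With $G^t = \sum_{i \in \F_t} g_i^t$, set
\begin{align}
w^{t+1} = \left[ w^t - \eta_t G^t \right]_{\W} . \label{eqn:update}
\end{align}
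\end{enumerate}

\subsection{Intuition}

At any point at distance $r$ from $w^*$, the gradients of $n-2f$ honest agents pull towards $w^*$ with total strength at least $(n-2f)\gamma r$. Another $f$ vectors, none longer than the longest honest gradient, push back with strength at most $f\mu r$. The net pull is at least $ar$, where
\begin{align}
a = (n-2f)\gamma - f\mu . \label{eqn:a}
\end{align}
Under delays the reports are not gradients at any one point, so we must choose a point at which to compare them. Choosing $w^{t+1}$ instead of $w^t$ costs only one more unit of delay. In return the update becomes an implicit step, which contracts by the factor $1/(1+a\eta_t)$ up to that comparison error.

\section{Convergence Analysis: Algorithm-I}
\label{sec:conv}

We first note that \textbf{(A1)} supplies a value of $\gamma$, so the two thresholds need only one proof. The computation is the one in the proof of~\cite[Claim~1]{GV19}.

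\begin{claim}
\label{clm:red}
Assume \textbf{(A1)}--\textbf{(A3)}. If $b = (n-f)\lambda - f\mu$ is positive, then \textbf{(A5)} holds with $\gamma = b/(n-2f)$.
\end{claim}
\begin{proof}
See Appendix~\ref{app:claim}.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)} and \textbf{(A6)}, and let $\eta_t \to 0$ and $\sum_t \eta_t = \infty$. Suppose that
\begin{align}
\frac{f}{n} < \frac{1}{1 + 2\mu/\lambda}, \label{eqn:cond1}
\end{align}
or that \textbf{(A5)} holds and
\begin{align}
\frac{f}{n} < \frac{1}{2 + \mu/\gamma}. \label{eqn:cond2}
\end{align}
Then the estimates of Algorithm-I converge to $w^*$, whatever the faulty agents report.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\sum_t \eta_t^2 < \infty$ implies $\eta_t \to 0$, Theorem~\ref{thm:main} contains Theorems~1, 2 and~4 of~\cite{GV19}. It also admits step-sizes such as $1/\sqrt{t+1}$. The linear rate of~\cite[Theorem~3]{GV19} is recovered in a remark after the proof.

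\section{Algorithm-II: Gradient Descent With Norm-Cap Filtering}
\label{sec:algo2}

The second algorithm of~\cite{GV19} shortens the $f$ longest reports instead of discarding them.
\begin{enumerate}
\item[S1:] Form $\F_t$ as before, and let $R_t = \max_{i \in \F_t}\norm{g_i^t}$.
\item[S2:] Rescale each report longer than $R_t$ to length $R_t$. Apply~\eqref{eqn:update} with $G^t$ equal to the sum of all $n$ resulting vectors.
\end{enumerate}

\section{Convergence Analysis: Algorithm-II}
\label{sec:conv2}

\begin{theorem}
\label{thm:cap}
Assume \textbf{(A1)}--\textbf{(A3)} and \textbf{(A6)}, and let $\eta_t \to 0$ and $\sum_t \eta_t = \infty$. The estimates of Algorithm-II converge to $w^*$ if
\begin{align}
\frac{f}{n} < \frac{1}{1 + \mu/\lambda}. \label{eqn:cond3}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

This contains~\cite[Theorem~5]{GV19}, which assumes \textbf{(A5)} and $f/n < 1/(2 + \mu/\gamma - \gamma/\mu)$. Indeed, each $C_S$ in \textbf{(A1)} is the average of $C_{S'}$ over the subsets $S' \subseteq S$ of size $n-2f$, so under \textbf{(A5)} we may take $\lambda = \gamma$. The Cauchy--Schwarz inequality gives $\gamma \leq \mu$, and hence $1 + \mu/\gamma \leq 2 + \mu/\gamma - \gamma/\mu$.

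\section{Numerical Example}
\label{sec:num}

The following regression problem shows that the short proof loses nothing in the thresholds for Algorithm-I. Let $d = 1$, $w^* = 0$ and $0 < \gamma \leq \mu$, and let $\W$ be a large interval centered at $0$. Give $n-2f$ honest agents the cost $\gamma w^2/2$, and give the other $f$ honest agents the cost $\mu w^2/2$. Then \textbf{(A5)} holds, and \textbf{(A1)} holds with $(n-f)\lambda = (n-2f)\gamma + f\mu$. Both~\eqref{eqn:cond1} and~\eqref{eqn:cond2} are equivalent to $a > 0$.

Suppose the system is synchronous and the $f$ faulty agents report $-\mu w^t$. The filter may discard the second group of honest agents, in which case
\[w^{t+1} = \left[(1 - a\eta_t)\, w^t\right]_{\W} .\]
If $a \leq 0$, the error never decreases. For instance, take $f = 1$, $\gamma = 1$ and $\mu = 2$. With $n = 5$ we have $a = 1$ and Theorem~\ref{thm:main} applies. With $n = 4$ we have $a = 0$ and the estimate never moves.

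\section{Conclusion}
\label{sec:end}

Measuring the honest reports at the next estimate reduces the convergence of norm filtering to the scalar recursion~\eqref{eqn:rec}. Synchronous, delayed and noisy executions differ only in the bound on $\epsilon_t$. Norm-cap filtering differs only in the two constants of the recursion.

\appendix

\section{Appendix: Noisy Gradients}
\label{app:noise}

The noise model of~\cite{GV19} is the synchronous case of the following assumption, which takes the place of \textbf{(A6)}.
\begin{itemize}
\item[\textbf{(A7)}] \textbf{Bounded noise.} Each honest report is within distance $D$ of a report of the form given in \textbf{(A6)}.
\end{itemize}

\begin{theorem}
\label{thm:noise}
Assume \textbf{(A1)}--\textbf{(A3)}, \textbf{(A5)}, \textbf{(A7)} and~\eqref{eqn:cond2}, and let $\eta_t \to 0$ and $\sum_t \eta_t = \infty$. Then the estimates of Algorithm-I satisfy
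\[\limsup_{t \to \infty} \norm{w^t - w^*} \leq \frac{(n-f)D}{a}.\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noiseproof}.
\end{proof}

The bound is attained. In the example of Section~\ref{sec:num}, let the two honest groups report $\gamma w^t - D$ and $\mu w^t + D$, and let the faulty agents report $-(\mu w^t + D)$. For $w^t \geq 0$ the filter may discard the second group, which gives $G^t = a w^t - (n-f)D$. Hence $(n-f)D/a$ is a fixed point.

Theorem~6 of~\cite{GV19} asserts the smaller radius $(n-2f)D/a$, and is therefore incorrect as stated. Its proof bounds the retained reports by a noiseless honest gradient, which omits a term $fD$. The failure does not depend on how ties are resolved. Take $n = 5$, $f = 1$, $\gamma = D = 1$ and $\mu = 2$, so that the asserted radius is $3$. At $w^t = 3.5$ the honest reports are $2.5$, $2.5$, $2.5$ and $8$. If the faulty agent reports $-7.5$, the estimate stays at $3.5$ forever.

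\section{Appendix: Proofs}
\label{app:proofs}

\subsection{Proof of Claim~\ref{clm:red}}
\label{app:claim}

Let $S \subseteq \H$ have size $n-2f$, and enlarge it by $f$ more honest agents. By \textbf{(A1)}, the sum of $\iprod{w-w'}{\nabla C_i(w) - \nabla C_i(w')}$ over the enlarged set is at least $(n-f)\lambda\norm{w-w'}^2$. By \textbf{(A2)}, each added agent contributes at most $\mu\norm{w-w'}^2$. So the sum over $S$ is at least $b\norm{w-w'}^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Condition~\eqref{eqn:cond2} says that the constant $a$ in~\eqref{eqn:a} is positive. Condition~\eqref{eqn:cond1} says that $b > f\mu$, and then Claim~\ref{clm:red} gives \textbf{(A5)} with $a = b - f\mu$. In both cases, therefore, \textbf{(A5)} holds and $a > 0$.

Translate so that $w^* = 0$. By \textbf{(A2)}, $\nabla C_i(0) = 0$ and $\norm{\nabla C_i(w)} \leq \mu\norm{w}$ for $i \in \H$. Put
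\[r_t = \norm{w^t}, \qquad \epsilon_t = \max_{i \in \H} \norm{g_i^t - \nabla C_i(w^{t+1})}.\]
We use one property of the filter and one of the projection.
\begin{itemize}
\item[(F)] At least $n-2f$ agents in $\F_t$ are honest, and no report from $\F_t$ is longer than the longest honest report. Both statements hold because $|\H| \geq n-f$.
\item[(P)] $\iprod{w^{t+1} - w^t + \eta_t G^t}{w^{t+1} - v} \leq 0$ for all $v \in \W$. Otherwise a small move from $w^{t+1}$ towards $v$ would give a point of $\W$ nearer to $w^t - \eta_t G^t$.
\end{itemize}

\noindent\textbf{Step 1: $\epsilon_t \to 0$.} The honest reports are bounded because $\W$ is, so $G^t$ is bounded by (F). Taking $v = w^t$ in (P) gives $\norm{w^{t+1} - w^t} \leq \eta_t\norm{G^t} \to 0$. Hence, for $t \geq t_o$,
\begin{align}
\epsilon_t \leq \mu \sum_{k = t-t_o}^{t} \norm{w^{k+1} - w^k} \longrightarrow 0 . \label{eqn:eps}
\end{align}

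\noindent\textbf{Step 2: the recursion.} Write $z = w^{t+1}$, $r = \norm{z}$ and $\epsilon = \epsilon_t$. Choose $n-2f$ honest agents in $\F_t$. Their reports are within $\epsilon$ of their gradients at $z$, to which \textbf{(A5)} applies. By (F), the other $f$ retained reports have length at most $\mu r + \epsilon$. Thus
\begin{align}
\iprod{z}{G^t} \geq (n-2f)(\gamma r^2 - \epsilon r) - f(\mu r + \epsilon)\, r = r\,\bigl(a r - (n-f)\epsilon\bigr). \label{eqn:filter}
\end{align}
Taking $v = 0$ in (P) gives
\[r^2 + \eta_t \iprod{z}{G^t} \leq \iprod{z}{w^t} \leq r\, r_t .\]
Substitute~\eqref{eqn:filter} and divide by $r$. The result is~\eqref{eqn:rec}, which also holds trivially if $r = 0$:
\[(1 + a\eta_t)\, r_{t+1} \leq r_t + (n-f)\,\eta_t\,\epsilon_t .\]

\noindent\textbf{Step 3: iteration.} Let $\delta > 0$, and choose $T$ such that $(n-f)\epsilon_t \leq a\delta$ for all $t \geq T$. For these $t$ the recursion gives $(1 + a\eta_t)(r_{t+1} - \delta) \leq r_t - \delta$. Therefore
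\[r_{t+1} - \delta \leq \frac{r_T - \delta}{\prod_{k=T}^{t}(1 + a\eta_k)} .\]
The product is at least $a\sum_{k=T}^{t}\eta_k$, which tends to infinity, so $\limsup_t r_t \leq \delta$. As $\delta$ is arbitrary, $r_t \to 0$. \qed

\medskip
\noindent\emph{Remark.} The derivation of~\eqref{eqn:filter} works at any point $z$, with $\epsilon$ measured at that point. Under \textbf{(A4)} we may take $z = w^t$ and $\epsilon = 0$, and (F) gives $\norm{G^t} \leq (n-f)\mu r_t$. Using (P) with $v = 0$ and expanding the square as in~\cite{GV19},
\[r_{t+1}^2 \leq \norm{w^t - \eta_t G^t}^2 \leq \bigl(1 - 2a\eta_t + \mu^2(n-f)^2\eta_t^2\bigr)\, r_t^2 .\]
For $\eta_t = a/(\mu^2(n-f)^2)$ this is the linear rate of~\cite[Theorem~3]{GV19}.

\subsection{Proof of Theorem~\ref{thm:cap}}
\label{app:cap}

Condition~\eqref{eqn:cond3} says that $b > 0$, so Claim~\ref{clm:red} gives \textbf{(A5)} for some $\gamma > 0$. Properties (F) and (P) and Step~1 above still hold, since $\norm{G^t} \leq nR_t$. It remains to find a substitute for~\eqref{eqn:filter}.

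Use the notation of Step~2, with $r > 0$, and put $\theta = R_t/(\mu r + \epsilon)$. Honest reports have length at most $\mu r + \epsilon$. So $\theta \leq 1$ by (F), and capping multiplies each honest report by a factor in $[\theta, 1]$. Convexity gives $\iprod{z}{\nabla C_i(z)} \geq 0$. Hence an honest agent contributes at least $\theta\iprod{z}{\nabla C_i(z)} - \epsilon r$ to $\iprod{z}{G^t}$. A faulty agent contributes at least $-R_t r \geq -\theta\mu r^2 - \epsilon r$. Summing and using \textbf{(A1)},
\[\iprod{z}{G^t} \geq \theta b r^2 - n\epsilon r .\]
The average of the gradients at $z$ of $n-2f$ honest agents in $\F_t$ has length at least $\gamma r$ by \textbf{(A5)}, and at most $R_t + \epsilon \leq \theta\mu r + 2\epsilon$. Thus $\theta r \geq (\gamma r - 2\epsilon)/\mu$, and
\[\iprod{z}{G^t} \geq r\left(\frac{b\gamma}{\mu}\, r - \Bigl(n + \frac{2b}{\mu}\Bigr)\epsilon\right).\]
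This is~\eqref{eqn:filter} with $a$ and $n-f$ replaced by two other positive constants. The rest of Step~2 and Step~3 apply with these constants. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noiseproof}

Follow Appendix~\ref{app:main}. The honest reports are still bounded, and the bound~\eqref{eqn:eps} gains an additive term $D$, so $\limsup_t \epsilon_t \leq D$. Step~2 is unchanged. Step~3 now applies to every $\delta > (n-f)D/a$ and gives $\limsup_t r_t \leq \delta$. \qed

\end{document}
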